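# On the Exact ln²N Cost of Learning a Randomly Drawn Discrete Memoryless Channel with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract—** A discrete memoryless channel (DMC) is drawn at random, hidden from both terminals, used $N$ times with noiseless feedback, and then drawn again. We determine how much capacity is lost to learning. Suppose there are at least three input letters, and the prior has a continuous density bounded by a multiple of a Dirichlet density. Then the least loss per block, over all ways of probing and coding, is $(\Lambda+o(1))\ln^2N$ nats. The constant $\Lambda$ is explicit and finite, and it is positive when the density is positive. It integrates an information variance over the channels at which an input letter is about to become useful. Where that letter displaces another, the weight is $1/2$, as in Lai's theorem for bandits. Where it joins the letters already in use, the weight is $5/12$.

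Alice wants to send data to Bob over a DMC that neither of them knows. Tope and Morris [1] let them probe the channel first and choose a code afterwards, and they test their bounds on channels with Dirichlet rows. They leave open how the probing should be optimized, including when an input can be abandoned. This paper answers that question with average throughput as the criterion. Probes may carry data, and data may serve as probes.

Let $a=|\mathcal X|\ge3$, $b=|\mathcal Y|\ge2$ and $d=a(b-1)$. Let $\mathcal W$ be the $d$-dimensional set of channels with positive entries. A channel $W$ has rows $W_x$, capacity $C(W)$, optimal output pmf $v$, and slacks $\Delta_x=C-D(W_x\|v)\ge0$. Using the input pmf $u$ loses

$$R(u,W)\triangleq C(W)-I(u,W)=\sum_xu_x\Delta_x+D(uW\|v).\tag1$$

In each block of $N$ uses, $W$ is drawn independently from a continuous density $\pi$ on $\mathcal W$. We assume that, for some $c_0,\alpha>0$,

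$$\pi(W)\le c_0\prod_{x,y}W(y|x)^{\alpha-1}.\tag2$$

Alice learns each output before her next input. A *strategy* is a table giving her next input for every output history within a block. Each block is one use of a DMC from strategies to $\mathcal Y^N$, and feedback between blocks cannot raise its capacity [2]. The Shannon capacity per channel use is therefore

$$C_N=\frac1N\max I(\Theta;Y^N),$$

where $\Theta$ ranges over random strategies independent of $W$. Terminals that knew $W$ would achieve $\mathbb E\,C(W)$. The *cost of learning* is

$$L_N\triangleq N\big(\mathbb E\,C(W)-C_N\big).$$

Call $S\subseteq\mathcal X$ a *basis* for $W$ if $|S|\ge2$, its rows are linearly independent, and the optimal input $u^S$ of the subchannel on $S$ uses every letter of $S$. Let $v^S$ and $C^S$ be the optimal output and capacity of that subchannel. By the implicit function theorem, being a basis is an open condition, and $u^S,v^S,C^S$ are analytic in $W$. For $x\notin S$ put

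$$\gamma_{S,x}=D(W_x\|v^S)-C^S,\qquad V_{S,x}=\operatorname{Var}_{Y\sim W_x}\ln\frac{W(Y|x)}{v^S(Y)}.$$

The *wall* $\Gamma_{S,x}$ consists of the channels for which $S$ is a basis, $\gamma_{S,x}=0$, and $\gamma_{S,z}<0$ for every other $z\notin S$. On a wall $W_x\ne v^S$, so $V_{S,x}>0$ and $\nabla\gamma_{S,x}\neq0$. Thus the wall is a smooth hypersurface. Let $\nu_{S,x}$ be its surface measure weighted by $\pi/|\nabla\gamma_{S,x}|$.

**Theorem 1 (Cost of Learning).** *Let $a\ge3$ and $b\ge2$, and let $\pi$ be a continuous density satisfying (2). Then*

$$\lim_{N\to\infty}\frac{L_N}{\ln^2N}=\Lambda\triangleq\frac5{12}\sum_{\substack{|S|<b\\x\notin S}}\int V_{S,x}\,d\nu_{S,x}+\frac12\sum_{\substack{|S|=b\\x\notin S}}\int V_{S,x}\,d\nu_{S,x}.\tag3$$

*The constant $\Lambda$ is finite. It is positive if $\pi>0$ on $\mathcal W$.*

The theorem covers independent Dirichlet rows with any parameters, including the test ensemble of [1].

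Section I discusses earlier work, and Section II collects preliminary facts. Section III proves the converse, and Section IV constructs the probing algorithms. Section V completes the proof and evaluates an example. Section VI concludes.

## I. PREVIOUS WORK

Confidence bounds on the capacity of a probed DMC appear in [1], and an adaptive sampler appears in [3]. Egger et al. [4] identify the best of several channels from probes. Liu, Zhang and Poor [5] learn a decoding metric and a rate for a fixed input pmf, and leave the learning of that pmf open.

Lomnitz and Feder [6] adapt the input pmf during transmission over arbitrarily varying channels, where their prediction problem has regret of order at least $\sqrt N$. Yavas and Tan [7] construct universal variable-length codes with an $O(\ln N)$ penalty when an optimal input is known. Yavas [8] combines universal decoding with bandit selection among channels. Counting parameters, as in universal source coding [9], suggests a cost of order $\ln N$. Theorem 1 shows that choosing the inputs costs more.

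The closest result is Lai's [10]. Under regularity conditions on the prior, he found the exact coefficient of $\ln^2N$ in the Bayes regret of a multi-armed bandit. The second sum in (3) is the counterpart of his constant. We use his idea of a threshold depending on the horizon, and the change of measure of Lai and Robbins [11].

Two features of channels require new arguments. First, the reward is concave in the input pmf, so a letter can enter with arbitrarily small probability. This produces the first sum in (3). Second, walls meet in degenerate channels, near which local expansions are not uniform.

Several other tools are borrowed. The van Trees inequality [12] was used for regret bounds in [13]. Algorithm 3 randomizes in the spirit of Thompson [14] and uses Blahut's variational formula [15]. Its analysis charges regret to sampling probabilities, as in [16], and integrates along one coordinate at a time, as in winner-gap arguments [17].

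## II. REVIEW OF REGRET AND OPTIMAL INPUTS

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and constants written $c$, may depend on the alphabets, the prior and parameters already fixed. They never depend on $N$, a sample size, or the running channel $W$. The constant in $O(\varepsilon)$ is absolute. We write $t_\pm=\max(\pm t,0)$ and $\ln_+t=(\ln t)_+$. The number of uses of $x$ up to time $t$ is $N_x(t)$, and $N_x=N_x(N)$.

A *policy* chooses a pmf $u_t$ from past inputs and outputs and draws $X_t\sim u_t$. Its regret is $\mathrm{Reg}(W)=\sum_{t\le N}\mathbb E_WR(u_t,W)$.

**Lemma II.1 (Policies Give Codes).** *Every random strategy satisfies*

$$I(W;Y^N)\le I(W;Y^N|\Theta)\le ab\ln(N+1).\tag4$$

*Every policy satisfies $L_N\le\int\mathrm{Reg}\,d\pi+ab\ln(N+1)$.*

*Proof.* The first inequality holds because $\Theta$ and $W$ are independent. The second holds because the joint type of $(X^N,Y^N)$ is sufficient for $W$.

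Realize a policy as a random strategy by making its random choices in advance. Conditioning reduces entropy, so

$$I(\Theta;Y^N|W)\ge\sum_t\big[H(Y_t|X^{t-1},Y^{t-1},W)-H(Y_t|X_t,W)\big]=\sum_t\mathbb E\,I(u_t,W).$$

Finally, $I(\Theta;Y^N)\ge I(\Theta;Y^N|W)-I(W;Y^N|\Theta)$. □

We distinguish three kinds of channels in $\mathcal W$.

- A *regular channel* has a basis $S$ with $\gamma_{S,z}<0$ for all $z\notin S$.
- An *entry point* lies on a wall $\Gamma_{S,x}$ with $W_x$ outside the span of the rows of $S$. This forces $|S|<b$.
- An *exchange point* lies on $\Gamma_{S,x}\cap\Gamma_{S',x'}$, where $|S|=b$, $x'\in S$ and $S'=(S\cup\{x\})\setminus\{x'\}$.

Let $\mathcal G$ be the set of all three kinds. Near an entry or exchange point $W^\circ$, write $\gamma=\gamma_{S,x}$, $V=V_{S,x}(W^\circ)$ and $\|r\|^2=\sum_yr(y)^2/v^\circ(y)$. Put $k=3$ at an entry point and $k=2$ at an exchange point.

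**Lemma II.2 (Structure of the Walls).** *The set $\mathcal G$ is open, and $\mathcal W\setminus\mathcal G$ lies in a countable union of submanifolds of dimension at most $d-2$. Near an entry or exchange point $W^\circ$,*

$$C-C^S\asymp\gamma_+^{\,k-1}.\tag5$$

*(a) Near an entry point, let $u(p,W)$ maximize $I(\cdot,W)$ on $S\cup\{x\}$ subject to $u_x=p$. It extends analytically to $p$ near $0$, and $\chi=\|\partial_pu(0,W^\circ)W^\circ\|^2$ is positive. The optimal input is $u(p^*_+,W)$, where $p^*$ is analytic and $p^*=(1+o(1))\gamma/\chi$ as $W\to W^\circ$.*

*(b) Near an exchange point, $\gamma_{S',x'}$ has the sign of $-\gamma$ and comparable magnitude, and $|v^{S'}-v^S|\lesssim|\gamma|$.*

*Proof.* Channels of capacity zero have codimension $(a-1)(b-1)\ge2$. For any other channel, take a vertex $u$ of the polytope of optimal inputs. Its support $S$ is a basis. If no other letter has zero slack, the channel is regular. If two others do, each of their rows lies on a hypersurface determined by the rows of $S$, which has codimension two.

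Suppose exactly one other letter $x$ has zero slack and the channel is not an entry point. Then $W_x=\sum_{z\in S}\beta_zW_z$ with $\sum\beta_z=1$. If $|S|<b$, the row $W_x$ is confined to a smooth level set of dimension $|S|-2\le b-3$, again of codimension at least two. If $|S|=b$, the optimal inputs form a segment, which ends when $u_x$ reaches $\min_{\beta_z>0}u_z/\beta_z$. A unique minimizer gives an exchange point. A tie gives a vertex with two extra letters of zero slack, a case already treated.

For (a), independence of the rows makes the Hessian of $I(\cdot,W)$ negative definite on $S\cup\{x\}$. This gives analyticity and $\chi>0$. The function $F(p,W)=I(u(p,W),W)$ has $F_p(0,W)=\gamma$, and (1) gives $F_{pp}(0,W^\circ)=-\chi$. Let $p^*$ be the zero of $F_p$. The remaining letters keep positive slack by continuity. This proves (a) and (5).

For (b), if $\gamma=0$, then $v^S$ equalizes the divergences on $S'$ and lies inside the convex hull of those rows. Hence $v^{S'}=v^S$ on the wall, so $|v^{S'}-v^S|\lesssim|\gamma|$ nearby. Therefore

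$$C^{S'}-C^S=u^{S'}_x\gamma-D(v^{S'}\|v^S)=u^{S'}_x\gamma+O(\gamma^2).$$

The same identity with $S$ and $S'$ interchanged proves (b) and (5). These local descriptions also show that $\mathcal G$ is open. □

## III. AN UPPER BOUND ON MUTUAL INFORMATION

**Theorem III.1 (Converse).** $\liminf_NL_N/\ln^2N\ge\Lambda$.

*Proof.* We may pass to a subsequence with $L_N=O(\ln^2N)$. Take optimal random strategies. Let $\bar u_t$ be the law of $X_t$ given $(W,Y^{t-1})$, and put $r_t=\bar u_tW$. By the chain rule,

$$\ell(W)\triangleq NC(W)-I_W(\Theta;Y^N)=\sum_t\mathbb E_WR(\bar u_t,W).\tag6$$

Since $I(\Theta;Y^N)\le I(\Theta;Y^N|W)$, we have $\int\ell\,d\pi\le L_N=O(\ln^2N)$.

Let $\hat u,\hat v$ be the input and output types. Both $\hat v-\hat uW$ and $\hat v-N^{-1}\sum_tr_t$ are averages of bounded martingale differences. Pinsker's inequality and (6) therefore give $\mathbb E_W|\hat uW-v|^2\lesssim(1+\ell)/N$. Together with (1), this gives, uniformly on compact subsets of $\mathcal W$,

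$$N\,\mathbb E_WR(\hat u,W)\lesssim1+\ell(W).\tag7$$

Fix a small $\varepsilon>0$ and $W^\circ\in\Gamma_{S,x}\cap\mathcal G$ with $\pi(W^\circ)>0$. Let $E$ be the matrix whose only nonzero row is

$$E(y|x)=\frac{W^\circ(y|x)}V\Big(\ln\frac{W^\circ(y|x)}{v^\circ(y)}-C(W^\circ)\Big).$$

Use coordinates $W=W^0+sE$, where $W^0$ lies in a compact patch $P$ of the wall near $W^\circ$ and $|s|\le\delta$. Write $\nu=\nu_{S,x}$ and assume $\nu(P)>0$. For a small enough neighborhood, the following hold up to factors $1\pm\varepsilon$: the gap $\gamma$ equals $s$, the prior equals $\nu(dW^0)\,ds$, and one use of $x$ has Fisher information $1/V$ about $s$.

*The side where $x$ is useless.* For $N^{-(1-\varepsilon)/k}\le\Delta\le\delta$, compare

$$W^-=W^0-\Delta E,\qquad W^+=W^0+\varepsilon\Delta E.$$

Discard the pairs $(W^0,\Delta)$ with $\ell(W^+)>\ln^2N/\Delta$. By Markov's inequality they have measure $O(1)$ under $\nu(dW^0)\,d\Delta/\Delta$.

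At $W^+$, every $u$ satisfies $I(u,W^+)\le\sum_zu_zD(W^+_z\|v^S)\le C^S+u_x\gamma$. By (5), for a small constant $c$, the event $\mathcal F=\{N_x\le cN\Delta^{k-2}\}$ forces $R(\hat u,W^+)\gtrsim\Delta^{k-1}$. Thus (7) gives

$$\mathbb P_+(\mathcal F)\lesssim\frac{\ln^2N}{N\Delta^k}.$$

The chain rule for divergence and data processing give

$$\mathbb E_-[N_x]\,D(W^-_x\|W^+_x)\ge\mathbb P_-(\mathcal F)\ln\frac1{\mathbb P_+(\mathcal F)}-\ln2.$$

The divergence on the left is at most $(1+O(\varepsilon))\Delta^2/(2V)$. If $\mathbb P_-(\mathcal F)\ge1-\varepsilon$, then for large $N$,

$$\mathbb E_-N_x\ge(1-O(\varepsilon))\frac{2V\ln(N\Delta^k)}{\Delta^2}.$$

Otherwise $\mathbb E_-N_x\gtrsim N\Delta^{k-2}\ge N^\varepsilon/\Delta^2$, so the same bound holds.

By (1) and (6), $\ell(W^-)\ge(1-\varepsilon)\Delta\,\mathbb E_-N_x$. We now integrate, using

$$\int_0^\delta\ln_+(N\Delta^k)\frac{d\Delta}\Delta=\frac{\ln^2N}{2k}+O(\ln N).\tag8$$

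The discarded pairs remove only $O(\ln N)$, so

$$\int_{s<0}\ell\,d\pi\ge(1-O(\varepsilon))\frac{V\nu(P)}k\ln^2N.\tag9$$

*The side where $x$ is barely useful.* Let $W^\circ$ be an entry point and take $s>0$. We show that a good code yields an estimator of $s$.

The vector $u(0,W)$ does not depend on row $x$. By Lemma II.2(a), the derivative of $v$ in $s$ therefore tends, at $W^\circ$, to a vector $\tau$ with $\|\tau\|^2=1/\chi$. For an output pmf $r$, choose $\hat s(r)\in[0,\delta]$ so that $\langle\tau,v(W^0+\hat sE)\rangle$ is closest to $\langle\tau,r\rangle$, in the inner product of $\|\cdot\|$. This map is Lipschitz, and

$$|\hat s(r)-s|\le\min\big\{\delta,(1+\varepsilon)\sqrt\chi\,\|r-v\|\big\}.$$

For small $\delta$, Taylor's formula near $v$, and Pinsker's inequality away from $v$, give

$$D(r\|v)\ge(1-O(\varepsilon))\frac{(\hat s(r)-s)^2}{2\chi}.$$

Let $\bar r_t$ be the law of $Y_t$ given $Y^{t-1}$ under the full prior. By (4), $\sum_t\mathbb E|r_t-\bar r_t|^2\le2I(W;Y^N)=O(\ln N)$. Since $(g+h)^2\ge(1-\varepsilon)g^2-h^2/\varepsilon$,

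$$\int_{s>0}\ell\,d\pi\ge\frac{1-O(\varepsilon)}{2\chi}\sum_t\int_{s>0}\mathbb E_W(\hat s(\bar r_t)-s)^2\,d\pi-O(\ln N).\tag{10}$$

Here $\hat s(\bar r_t)$ depends only on $W^0$ and $Y^{t-1}$.

Split $N^{-(1-\varepsilon)/3}\le s\le\delta$ into slabs $\Delta\le s\le(1+\varepsilon)\Delta$. On one slab, draw $W^0$ from normalized $\nu|_P$. Independently, draw $s$ from a smooth density that vanishes at the endpoints, is at most $(1+\varepsilon)$ times uniform, and has Fisher information $O(\Delta^{-2})$. This law is at most $1+O(\varepsilon)$ times the conditional prior on the slab. Its expectation $\mathbb E'$ therefore satisfies $\mathbb E'\ell\lesssim\ln^2N/\Delta$.

The rows of $S\cup\{x\}$ are independent and all other slacks are bounded below. Hence $R(u,W)\gtrsim(u_x-p^*)^2$. By (6) and Cauchy–Schwarz, for $t\ge\Delta^{-3}\ln^3N$,

$$\mathbb E'N_x(t)\le t\,\mathbb E'p^*+O\big(\sqrt{t\,\mathbb E'\ell}\big)\le(1+O(\varepsilon))\frac{t\Delta}\chi.$$

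The van Trees inequality [12] bounds mean squared error below by the reciprocal of the prior's Fisher information plus the mean Fisher information of the data. The data $(X^t,Y^t)$ have information at most $(1+\varepsilon)\mathbb E_WN_x(t)/V$. Applying the inequality for each $W^0$, and then Jensen's inequality, gives

$$\mathbb E'(\hat s(\bar r_{t+1})-s)^2\ge(1-O(\varepsilon))\frac{\chi V}{t\Delta}.$$

Insert this in (10) and sum over $t$ and the slabs. By (8),

$$\int_{s>0}\ell\,d\pi\ge(1-O(\varepsilon))\frac{V\nu(P)}{12}\ln^2N.\tag{11}$$

By (9) and (11), entry patches have weight $1/3+1/12=5/12$ and exchange patches have weight $1/2$. The complement of $\mathcal G$ is null in every wall. We can therefore approximate the integrals in (3) from below by finitely many small compact patches, disjoint within each wall. An entry point lies on one wall, and the two walls through an exchange point are charged on opposite sides. Thus all regions used are disjoint for small $\delta$. Sum the bounds and let $\varepsilon\to0$. □

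## IV. A LOWER BOUND ON CHANNEL CAPACITY

By Lemma II.1 it suffices to construct policies. Give each input an independent stream of outputs, whose $n$th entry is revealed at its $n$th use. Each policy starts with order $n_0=\lceil\ln^{3/2}N\rceil$ probes of every input.

A step costs at most $\ln a$, so events of probability $O(1/N)$ cost $O(1)$. We say that their complements hold with high probability (w.h.p.). If an instruction cannot be carried out, the policy acts arbitrarily.

We use the following counting rule. If $F_n\ge0$ depends only on $W$ and the first $n$ samples of row $x$, then

$$\mathbb E\sum_tu_t(x)F_{N_x(t-1)}=\mathbb E\sum_t\mathbf 1\{X_t=x\}F_{N_x(t-1)}\le\sum_{n\le N}\mathbb EF_n.\tag{12}$$

### A. Probing near a wall

**Theorem IV.1 (Local Regret).** *Let $W^\circ\in\mathcal G$ and $\varepsilon>0$. There are a ball around $W^\circ$ and policies with the following bounds, uniformly on the ball. If $W^\circ$ is regular, $\mathrm{Reg}=O(n_0)$. Otherwise, with $\Delta=|\gamma|>0$,*

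$$\mathrm{Reg}(W)\le(1+O(\varepsilon))\,\kappa V\frac{\ln_+(N\Delta^k)}\Delta+O\Big(\sqrt{\ln N}\min\{\Delta^{-1},N^{1/k}\}+n_0\Big).\tag{13}$$

*Here $\kappa=2$ for $\gamma<0$, and $\kappa=1/2$ for $\gamma>0$ at an entry point. At an exchange point, the side $\gamma>0$ obeys the bound for the wall $\Gamma_{S',x'}$.*

*Proof.* W.h.p. all estimates stay in the ball of twice the radius, and we work on that event. *Mode $S$* means using $u^S(\hat W)$, computed from the current empirical rows. Every letter of $S$ then has probability bounded below. By (12), the squared errors of these rows sum to $O(\ln N)$ in expectation over the steps in mode $S$. With (1), this settles the regular case.

*A test for discarding $x$.* Let $\hat W_n$ use the first $n$ samples of $x$ and the first $Mn$ samples of each letter of $S$. Let $e_x$ and $e_S$ be the Euclidean errors of these two parts. Put $\bar V=(1+\varepsilon)V$. Choose $M$ large and then the ball small. For $f=\gamma$, and also for $f=\chi p^*$ at an entry point,

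$$\mathbb P\{|f(\hat W_n)-f(W)|\ge s\}\lesssim e^{-ns^2/(2\bar V)},\qquad\mathbb E|f(\hat W_n)-f(W)|^2\le\frac{\bar V}n.\tag{14}$$

Indeed, the difference is an average of $n$ independent bounded centered variables of variance $V+o(1)$, plus $O(e_S)+o(1)e_x$. Here $o(1)$ vanishes with the radius, and only small $s$ can occur. Bernstein's inequality handles the average, and Hoeffding's inequality handles the remainder.

On the grid $n=\lceil(1+\varepsilon)^jn_0\rceil$, the test *rejects $x$* if

$$\gamma(\hat W_n)<-\sqrt{2\bar V\ln_+(Nn^{-k/2})/n}.$$

For $\Delta\ge N^{-1/k}$ put $n_*=\Delta^{-2}\max\{1,2(1+\varepsilon)^2\bar V\ln(N\Delta^k)\}$. Then (14) has two consequences.

- **(T1)** If $\gamma<0$ and $n\ge n_*$, the threshold has magnitude at most $\Delta/(1+\varepsilon)$. The test fails to reject with probability $O(e^{-cn\Delta^2})$.
- **(T2)** If $\gamma>0$, the probability of ever rejecting is $\lesssim\sum_{\rm grid}N^{-1}n^{k/2}e^{-cn\Delta^2}\lesssim1/(N\Delta^k)$. By (5), false rejection costs $O(1/\Delta)$ in expectation.

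> **Algorithm 1: Entry point**
>
> 1. Start with $n_0$ samples of $x$ and $2Mn_0$ samples of each letter of $S$.
> 2. For $n=n_0,n_0+1,\dots$, perform round $n$ as follows.
> 3. If $n$ is on the grid and the test rejects $x$, stay in mode $S$ for the rest of the block.
> 4. Otherwise set $p_n=\max\{p^*(\hat W_n),n^{-1/2}\}$, and use $u(p_n,\hat W_n)$ until $x$ is next sent.

On a small ball, each letter of $S$ is at least $4M$ times as likely as $x$. By Chernoff's bound, the samples needed for $\hat W_n$ are available w.h.p. We may therefore analyze the process that reads them directly from the streams.

Since $u(0,\cdot)$ does not depend on row $x$, we have $|u(p,\hat W_n)-u(p,W)|\lesssim e_S+pe_x$. Given the streams, round $n$ has mean length at most $1/p_n$. Expanding (1), its mean cost is at most $\gamma_-+h_n+O(e_x^2)$, where

$$h_n=\frac{(1+\varepsilon)\chi\,(p_n-p^*_+)^2/2+K_\varepsilon e_S^2}{p_n}.$$

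Here $p^*=p^*(W)$, and $K_\varepsilon$ does not depend on $M$. The terms $e_x^2$ contribute $O(\ln N)$ in total. The bounds $p_n\ge n^{-1/2}$ and $|p_n-p^*_+|\lesssim n^{-1/2}+e_x+e_S$ give

$$(\mathbb Eh_n^2)^{1/2}\lesssim n^{-1/2}.\tag{15}$$

W.h.p. $p_n\lesssim\gamma_++\sqrt{\ln N/n}$ for all $n$. By Chernoff's bound, the number of rounds is then w.h.p. at most $\bar n=O(N\gamma_++N^{2/3}\ln^{1/3}N)$. There are three cases.

If $\Delta\le N^{-1/3}$, the regret is $O(\Delta\bar n+\sqrt{\bar n}+N\Delta^2+n_0)$, which satisfies (13).

If $\gamma<-N^{-1/3}$, then by (T1) a round $n\ge(1+2\varepsilon)\max(n_*,n_0)$ is played with probability $O(e^{-cn\Delta^2})$. By (15) and Cauchy–Schwarz, the regret is at most $(1+2\varepsilon)\Delta n_*+O(\sqrt{n_*}+n_0)$. This gives (13) with $\kappa=2$.

If $\gamma>N^{-1/3}$, the rounds $n\le(p^*)^{-2}$ cost $O(1/\Delta)$ by (15). In later rounds $|p_n-p^*|\le|p^*(\hat W_n)-p^*|$. The event $p_n<(1-\varepsilon)p^*$ has probability $O(e^{-cn\Delta^2})$, so by (15) it contributes $O(1/\Delta)$ over all rounds. By (14), its complement contributes to $\mathbb Eh_n$ at most

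$$\frac{(1+\varepsilon)\bar V/(2\chi)+aK_\varepsilon/M}{(1-\varepsilon)p^*n}\le(1+O(\varepsilon))\frac V{2n\Delta}.$$

The sum of $1/n$ from $(p^*)^{-2}$ to $\bar n$ is at most $\ln(N\Delta^3)+O(\ln\ln N)$. Together with (T2), this gives (13) with $\kappa=1/2$.

> **Algorithm 2: Exchange point**
>
> For each grid point $n$, in increasing order:
>
> 1. Run mode $S'$ until $x$ has $n$ samples, and mode $S$ until $x'$ has $n$ samples.
> 2. Estimate $\gamma$ from the first $\lfloor c'n\rfloor$ samples of each row of $S\cup\{x\}$.
> 3. If the estimate is negative, run mode $S$ until all its letters have $Mn$ samples. If the test then rejects $x$, stay in mode $S$ for the rest of the block.
> 4. If the estimate is nonnegative, do the same with $(S',x')$ in place of $(S,x)$.

For a small constant $c'$, the samples in step 2 are available w.h.p. By symmetry, assume $\gamma<0$. Equation (1) and Lemma II.2(b) give

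$$\mathrm{Reg}\le(\Delta+O(\Delta^2))\,\mathbb EN_x+O(n_0).$$

This settles $\Delta\le N^{-1/2}$.

For larger $\Delta$, step 2 finds the wrong sign with probability $O(e^{-cn\Delta^2})$. That error causes $O(n)$ extra uses of $x$ on average, for a total of $O(\Delta^{-2})$ over the grid. By (T2) applied to $x'$, a wrong final choice adds $O(\Delta^{-2})$ uses in expectation. By (T1), each stage $n\ge n_*$ settles on $S$ except with probability $O(e^{-cn\Delta^2})$. Hence $\mathbb EN_x\le(1+2\varepsilon)n_*+O(\Delta^{-2}+n_0)$, which gives (13). □

### B. Probing near degenerate channels

Let $\mathcal D$ be the complement of $\mathcal G$ among all channels, including those with zero entries. It is compact. Let $\mathcal D_\delta$ be its $\delta$-neighborhood. The next policy relies on the convexity of $C(W)$ and needs no local expansion.

**Theorem IV.2 (Degenerate Channels Are Negligible).** *There are policies with $\int\mathrm{Reg}\,d\pi=O(\ln^2N)$ and*

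$$\lim_{\delta\to0}\limsup_{N\to\infty}\frac1{\ln^2N}\int_{\mathcal D_\delta}\mathrm{Reg}\,d\pi=0.$$

*Proof.* We may take $\alpha\le1$. We may also assume that the least entry $w_{\min}$ of $W$ is at least $N^{-1/\alpha}$, since the other channels have prior mass $O(1/N)$. Put $\sigma=\ln(4/w_{\min})$.

Use a separate batch of $n_0$ probes per row to choose outputs $y_x$ with $W(y_x|x)\ge1/(2b)$ w.h.p. There are finitely many choices, so fix one and consider only channels satisfying these inequalities. The coordinates are $w_i=W(y|x)$ for $i=(x,y)$ with $y\ne y_x$. The direction $E_i$ moves mass from $(x,y_x)$ to $(x,y)$.

An *action* $A=(u,Q)$ consists of an input pmf and a positive channel. Its reward is the affine function

$$f_A(W)=\sum_{x,y}u_xW(y|x)\ln\frac{Q(y|x)}{(uQ)(y)}.$$

By convexity of divergence, $f_A(W)\le I(u,W)$, with equality at $W=Q$. Let $A_i$ be the slope of $f_A$ along $E_i$, and let $\rho(A)=C(W)-f_A(W)\ge R(u,W)$. If all entries of $Q$ are at least $w_{\min}/4$, then $|A_i|\le2\sigma u_x$.

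Put $K=40(d+1)$, $K'=8(d+3)K$ and $\bar z=\lceil\sqrt{\ln N}\rceil$. Choose $c_1$ large, and then $c_2$ large. For a coordinate $i$, let $n\ge n_0$ be the current sample size of its row and $\hat w_i$ its empirical value.

> **Algorithm 3: One step for an arbitrary channel**
>
> 1. Call $i$ *resolved* if $n\hat w_i\ge c_1\ln N$. Let $\hat Q$ have coordinates $\max\{\hat w_i,c_1\ln N/n\}$.
> 2. Set $\eta_x=c_2\ln^2N/n$ if row $x$ has an unresolved coordinate, and $\eta_x=0$ otherwise.
> 3. For a channel $Q$, let $A(Q)=(u,Q)$, where $u$ maximizes $I(u,Q)+\sum_xu_x\eta_x$.
> 4. Put $\hat A=A(\hat Q)$. For resolved $i$ and integers $1\le|z|\le\bar z$, put $A^{i,z}=A(\hat Q+Kz\sqrt{\hat w_i/n}\,E_i)$.
> 5. Form $u_t$ by mixing their input pmfs, with weight $e^{-z^2}/(2d)$ on $A^{i,z}$ and the remaining weight, at least $1/2$, on $\hat A$.

*Step 1: estimation errors.* Let $Z_i$ be the least positive integer with $|\sqrt{\hat w_i}-\sqrt{w_i}|\le2Z_i/\sqrt n$. Binary divergence dominates $(\sqrt p-\sqrt q)^2$, so Chernoff's bound gives $\mathbb P\{Z_i>z\}\le2e^{-4z^2}$ for each $n$. W.h.p. $Z_i\le\bar z$ for all $i$ and $n$, which we now assume.

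Put $s_i=\sqrt{w_i/n}$ and $\xi_i=\hat w_i-w_i$. For large $c_1$, resolved coordinates satisfy

$$\tfrac12\le\hat w_i/w_i\le2,\qquad|\xi_i|\le5Z_is_i,\qquad K'\bar zs_i\le w_i/4.$$

Unresolved coordinates satisfy $w_i\le2c_1\ln N/n$. Hence, for large $N$, every channel in Algorithm 3 has entries at least $w_{\min}/4$.

Write $\hat f(A)=f_A(\hat Q)+\sum_xu_x\eta_x$. Then $\hat A$ maximizes $\hat f$ over all actions, and $A^{i,z}$ maximizes $\hat f(A)+Kz\sqrt{\hat w_i/n}\,A_i$. Let $A^*=(u^*,W)$, with $u^*$ optimal for $W$. Since $\sigma=O(\ln N)$, the bonus covers the unresolved errors when $c_2$ is large. For $A^*$ and all the algorithm's actions,

$$\hat f(A)=f_A(W)+\sum_{j\text{ resolved}}A_j\xi_j+\beta(A),\qquad0\le\beta(A)\le2\sum_xu_x\eta_x.\tag{16}$$

*Step 2: good actions with different slopes force curvature.* Let $g_i(\lambda)$ be the right derivative of the convex function $\lambda\mapsto C(W+\lambda E_i)$. Since $f_A\le C$, every action satisfies, for $\lambda>0$,

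$$g_i(-\lambda)-\rho(A)/\lambda\le A_i\le g_i(\lambda)+\rho(A)/\lambda.\tag{17}$$

Define

$$\Psi(g)=\int_0^g\frac{dt}{|t|+1/N},\qquad J_i(z)=\Psi\big(g_i(K'zs_i)\big)-\Psi\big(g_i(-K'zs_i)\big).$$

All these slopes are $O(\ln N)$, so $|\Psi|=O(\ln N)$.

Suppose $\omega=|A_i-A'_i|$ and $\rho(A),\rho(A')\le K'zs_i\omega/4$. By (17), the middle half of the interval between $A_i$ and $A_i'$ lies between the two slopes defining $J_i(z)$. Thus

$$\omega\le2\big(|A_i|+|A'_i|+1/N\big)J_i(z).\tag{18}$$

*Step 3: the unperturbed action.* Put $T=\beta(\hat A)+\sum_j|\hat A_j-A^*_j||\xi_j|$, with the sum over resolved coordinates. By (16),

$$\rho(\hat A)+\big[\hat f(\hat A)-\hat f(A^*)\big]\le T,$$

and both terms on the left are nonnegative. If $\beta(\hat A)$ is the largest summand of $T$, then $T\lesssim\sum_xu_t(x)\eta_x$.

Otherwise let $j$, in row $x$, give the largest summand. Put $\omega=|\hat A_j-A^*_j|$ and $\lambda=KZ_j\sqrt{\hat w_j/n}$, so that $T\le\lambda\omega/4$. Suppose $A^*_j>\hat A_j$; the other case uses $-Z_j$. For $A=A^{j,Z_j}$,

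$$\hat f(\hat A)+\lambda A_j\ge\hat f(A)+\lambda A_j\ge\hat f(A^*)+\lambda A^*_j.$$

Hence $A_j\ge A^*_j-\omega/4$. It follows that $|A^*_j|+|\hat A_j|\lesssim|A_j|+|\hat A_j|\lesssim\sigma e^{Z_j^2}u_t(x)$. Applying (18) to $\hat A$ and $A^*$ gives

$$T\lesssim u_t(x)\,\sigma s_jZ_je^{Z_j^2}J_j(Z_j)+\frac{\ln N}N.\tag{19}$$

*Step 4: the perturbed actions.* Let $A=A^{i,z}$ with $z>0$; negative $z$ is symmetric. Put $\lambda=Kz\sqrt{\hat w_i/n}$ and $\omega=A_i-\hat A_i\ge0$. Optimality and (16) give

$$\rho(A)\le U\triangleq4T+\beta(A)+\sum_j|A_j-\hat A_j||\xi_j|+\lambda\omega.$$

Also $\rho(\hat A)\le U$, and $U$ is at most $d+3$ times its largest summand. The summands $4T$ and $\beta(A)$ are covered by Step 3 and (16). If the $j$th summand of the sum is largest, (18) gives

$$U\lesssim s_jZ_j\big(|A_j|+|\hat A_j|+1/N\big)J_j(Z_j).$$

Suppose finally that $\lambda\omega$ is largest, so $T\le\lambda\omega/4$. By (17), the interval of length $\omega/2$ starting at $\hat A_i+T/\lambda$ lies between the slopes defining $J_i(z)$. Therefore

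$$\omega\le2\big(|\hat A_i|+T/\lambda+1/N\big)\big(e^{J_i(z)}-1\big).$$

If $J_i(z)\le z^2/2$, this gives

$$e^{-z^2}\lambda\omega\lesssim e^{-z^2/2}\big(zs_i|\hat A_i|J_i(z)+T+1/N\big).$$

Otherwise $z\le z_i^*$, where $z_i^*$ is the largest integer $z\le\bar z$ with $J_i(z)>z^2/2$, or zero if there is none. In that case $\lambda\omega\lesssim z_i^*s_i(|A_i|+|\hat A_i|)$.

*Step 5: summing over time.* The function $R(\cdot,W)$ is convex, so we may average the bounds of Steps 3 and 4 with the mixing weights. The weighted average of $|A_j|$ is at most $2\sigma u_t(x)$ for $j$ in row $x$. Put

$$G_i=s_i\Big(z_i^*+\sum_{z=1}^{\bar z}ze^{-z^2/2}J_i(z)\Big),$$

which depends only on $W$ and $n$. We obtain

$$R(u_t,W)\lesssim\frac{\ln N}N+\sum_xu_t(x)\Big[\eta_x+\sigma\sum_{i\text{ resolved in row }x}\big(G_i+s_iZ_ie^{Z_i^2}J_i(Z_i)\big)\Big].$$

Apply (12). By the tail bound on $Z_i$, the last term has expectation $O(G_i)$. The bonus is nonzero only for $n_0\le n\le2c_1\ln N/w_{\min}$, so it sums to $O(\sigma\ln^2N)$. Hence

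$$\mathrm{Reg}(W)\lesssim\sigma\ln^2N+\sigma\sum_i\sum_nG_i,\tag{20}$$

where $n_0\le n\le N$ and $nw_i\ge(c_1/2)\ln N$.

*Step 6: integrating over the prior.* Fix $i$, $n$ and the other coordinates. Let $w_i$ range over the admissible part of a dyadic interval $[h,2h]$, and put $s=\sqrt{h/n}\asymp s_i$. On this line, $\Psi$ of the slope of $C$ is nondecreasing. Its Stieltjes measure $\mu$ has mass $O(\ln N)$ over the range involved. Each $J_i(z)$ is at most the $\mu$-mass of the interval of radius $2K'zs$ around $w_i$. Fubini's theorem gives

$$\int J_i(z)\,dw_i\lesssim zs\ln N.$$

Every point with $z_i^*\ge1$ is the center of an interval of radius $2K'z_i^*s$ and mass greater than $(z_i^*)^2/2$. Select disjoint such intervals greedily, in decreasing order of $z_i^*$, and let $z_1,z_2,\dots$ be their values. Every such point lies in the triple of a selected interval whose value is at least its own. Thus

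$$\int z_i^*\,dw_i\lesssim s\sum_mz_m^2\lesssim s\ln N.$$

Consequently $\int G_i\,dw_i\lesssim(h/n)\ln N$, and the sum over $n$ is $O(h\ln^2N)$.

Let $\varphi(w)=w^{\alpha-1}\ln(4/w)$. By (2), $\sigma\pi\lesssim\prod_j\varphi(w_j)$. From (20), for any open set $\mathcal O$,

$$\frac1{\ln^2N}\int_{\mathcal O}\mathrm{Reg}\,d\pi\lesssim\int_{\mathcal O}\prod_j\varphi(w_j)\,dw+\sum_i\sum_{h\text{ dyadic}}h\varphi(h)\int\mathbf 1\{\text{segment meets }\mathcal O\}\prod_{j\ne i}\varphi(w_j)\,dw_j.$$

Here the segment consists of the channels with the given other coordinates, $w_i\in[h,2h]$, and all $W(y_x|x)\ge1/(2b)$.

The right side is finite when $\mathcal O$ is the whole space, which proves the first claim. By Lemma II.2, the projection of $\mathcal D\cap\mathcal W$ along $E_i$ is null. Almost every segment is therefore a compact set disjoint from $\mathcal D$, and it misses $\mathcal D_\delta$ for small $\delta$. Dominated convergence proves the second claim. □

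## V. RESULTS

*Proof of Theorem 1.* Theorem IV.2 and Lemma II.1 give $L_N=O(\ln^2N)$. Theorem III.1 then gives $\Lambda<\infty$ and the lower bound.

For the upper bound, fix $\varepsilon,\delta>0$. The channels at distance at least $\delta$ from $\mathcal D$ form a compact subset $\mathcal K$ of $\mathcal G$. Cover $\mathcal K$ by finitely many balls such that Theorem IV.1 holds on their doubles.

Probe each input $n_0$ times. If the estimate lies in $\mathcal K$, run the policy of a ball containing it. Otherwise run Algorithm 3. Use fresh samples in both cases. W.h.p. the true channel lies in the selected doubled ball in the first case, and in $\mathcal D_{2\delta}$ in the second.

For a given wall, the bound (13) is the same for all its balls once $V$ is replaced by $V_{S,x}(W)$, up to a factor $1+O(\varepsilon)$. Overlapping balls are therefore counted only once. Integrate (13) by the coarea formula and (8). The error terms contribute $O(\ln^{3/2}N)$. An entry wall has weight $(2+\tfrac12)/6=5/12$, and an exchange wall has weight $2/4=1/2$.

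By Lemma II.1, $\limsup L_N/\ln^2N$ is at most $(1+O(\varepsilon))\Lambda$ plus the contribution of Algorithm 3 on $\mathcal D_{2\delta}$. Let $\varepsilon,\delta\to0$ and apply Theorem IV.2.

Finally, some wall is nonempty. Take two distinct positive rows as $S$, copy one of them into row $x$, and set any remaining rows equal to $v^S$. If $\pi>0$, this wall has positive measure, so $\Lambda>0$. □

By Lemma II.1 and the policy just constructed, the least Bayes regret $\int\mathrm{Reg}\,d\pi$ is also $(\Lambda+o(1))\ln^2N$.

*Example.* Let $b=2$, and let the numbers $W(1|x)$ be independent and uniform on $[0,1]$. The optimal basis consists of the smallest value $p$ and the largest value $q$. A wall is reached when a third value equals one of these.

At $p$, the derivative of $\gamma$ in that third value has magnitude $m=D(q\|p)/(q-p)$, where $D$ is binary divergence. Also $V=p(1-p)m^2$. The remaining values lie between $p$ and $q$ with probability $(q-p)^{a-3}$. Counting labels and both ends gives

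$$\Lambda=a(a-1)(a-2)\iint_{p<q}p(1-p)\,D(q\|p)\,(q-p)^{a-4}\,dp\,dq.$$

For $a=4$ the integral is $1/36$. A uniformly drawn channel with four inputs and two outputs therefore has

$$C_N=\mathbb E\,C(W)-\Big(\frac23+o(1)\Big)\frac{\ln^2N}N.$$

## VI. CONCLUSIONS AND FUTURE WORK

Under the assumptions of Theorem 1, the leading cost of learning comes from channels near which the set of useful inputs changes. The optimal policies also say when to abandon an input. A letter with small slack $\Delta$ is tried about $2V\ln(N\Delta^k)/\Delta^2$ times, with $k=3$ if it would join the current letters and $k=2$ if it would displace one. In the first case, learning how often to send a barely useful letter accounts for one fifth of the cost.

The result is asymptotic and gives no rate for the $o(1)$ term. It assumes noiseless feedback after every use and a known block length. The next term of the expansion, and priors supported on lower-dimensional families of channels, are not treated here.
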